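# A Short Proof of the Improving Vector Theorem for Minsquare Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apollonio and Sebő proved that if a set of $k$ edges of a graph does not minimize the sum of the squared degrees among all sets of $k$ edges, then some better set of $k$ edges has a degree sequence within $l_1$-distance 4 of its own. We give a short, self-contained proof, with loops and parallel edges allowed. It makes one extremal choice and uses one local operation, which replaces three edges by one. No decomposition into alternating walks is needed, and no exchange axiom. The argument also covers sums of convex functions of the degrees, with edge weights and with upper and lower degree bounds. Together with a standard matching algorithm, it recovers the polynomial solvability of the minsquare problem and of the maxfix cover problem in line graphs.

## 1 Introduction

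Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, loops and parallel edges being allowed, and let $1\le k\le m$. The *minsquare problem* asks for a set $F\subseteq E$ of $k$ edges whose *value* $\sum_{v\in V}d_F(v)^2$ is least. Here $d_F(v)$ counts the edge ends of $F$ at $v$, so a loop counts twice. A set attaining the minimum is *optimal*. The purpose of this note is to give a simpler proof of the optimality criterion that Apollonio and Sebő [1] found for this problem.

Their motivation was the *maxfix cover* problem: choose $t$ vertices of a graph so as to cover the largest number of edges. Consider the line graph $L(G)$, which has an edge for each pair of edge ends meeting at a vertex of $G$. If $T\subseteq E$ is chosen and $F=E\setminus T$, then $\sum_v\binom{d_F(v)}2$ edges of $L(G)$ stay uncovered. The degree sum of $F$ is fixed, so this is the minsquare problem with $k=m-t$.

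We write $\|x\|$ for the Euclidean norm of $x\in\mathbb Z^V$, $|x|$ for its $l_1$-norm, and $\chi_v$ for the unit vector of $v\in V$. A *degree sequence* is a vector $d_H$ with $H\subseteq E$. As in [1], $\kappa\in\mathbb Z^V$ is an *improving vector* for $F$ if

- $d_F+\kappa$ is a degree sequence;
- $\sum_{v}\kappa(v)=0$, so that a subgraph with these degrees has $|F|$ edges;
- $|\kappa|\le4$;
- $\|d_F+\kappa\|^2<\|d_F\|^2$.

The main theorem of [1] says that *every non-optimal set of $k$ edges has an improving vector*. An example from [1] shows that 4 cannot be lowered. In two disjoint triangles, take one whole triangle and one further edge. The only better sets of four edges have two edges in each triangle, and they are at distance at least 4.

The criterion leads to an algorithm through the following classical result of Tutte [9] and Edmonds and Johnson [5] (see also [8]). It is the only outside result we use, and the proof of the criterion does not need it.

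**(1)** *Given $G$, $b\in\mathbb Z^V$ and integer edge weights, one can find in polynomial time a minimum weight $H\subseteq E$ with $d_H=b$, or decide that there is none.*

The proof in [1] has three stages. The symmetric difference of $F$ and an optimum is partitioned into alternating walks whose degree changes never cancel. The walks are then classified by their effect on the number of edges, and those that gain an edge are coupled with those that lose one. Finally a convexity inequality is summed over the resulting family.

The journal version [2] treats convex functions of the degrees and adds reductions to weighted matching problems. Further reductions are due to Berger and Hochstättler [3] and, when the number of edges is free, to Deza and Onn [4] and Meunier and Onn [6]. These reductions serve to prove polynomial solvability. Murota [7] extended the criterion itself to M-convex functions on constant-parity jump systems. That route derives the criterion from an exchange axiom, which must then also be verified for graphs.

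Our proof works with lists of added and deleted edges, equal in number, and takes a shortest list that lowers the value. We look at one added and one deleted edge. If their joint effect is cancelled somewhere by the rest of the list, three edges can be replaced by one, and the list was not shortest. Otherwise these two edges already lower the value. The constant 4 is the number of ends of two edges. Since the list stays balanced throughout, there is nothing to classify or to couple.

The ingredients have precedents. Replacing an alternating path of length three by an edge is the reverse of the familiar double subdivision of an edge. Merging pieces that cancel at a vertex, and the inequality (3) below, both occur in [1]. Choosing a better solution as close as possible to the given one is standard in exchange arguments, including those of discrete convex analysis [7]. What appears to be new is to merge only in threes and to delete only in pairs, which lets a single minimality argument do all the work.

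Section 2 contains the proof and its algorithmic consequence. Section 3 extends both to convex functions, edge weights and degree bounds, and shows that the criterion does not extend to parity constraints. We do not revisit the results of [1] on leap systems or NP-hardness.

## 2 Main Results

A *signed edge* is a vector $\chi_u+\chi_v$, called *positive*, or a vector $-\chi_u-\chi_v$, called *negative*. Its *ends* $u$ and $v$ may coincide, and they need not be adjacent in $G$. A list of signed edges may contain repetitions.

### 2.1 Two Key Facts

The first fact is all the combinatorics we need.

**(2)** *A list of signed edges in which both signs occur has a positive member $a$ and a negative member $b$ with the following property. If $\kappa=a+b$ and $\rho$ is the sum of the other members, then*

- (A) *$\kappa(v)\rho(v)\ge0$ for all $v\in V$, or*
- (B) *$a+b+c$ is a signed edge for some third member $c$.*

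*Proof.* Choose $a$ and $b$ with a common end if this is possible, and arbitrarily otherwise. Suppose that (A) fails at $v$. By the symmetry between the two signs we may assume $\kappa(v)>0>\rho(v)$. Then $v$ is an end of $a$, and also of a negative member $c$ other than $b$. So a choice with a common end was possible, and therefore $a$ and $b$ have one. It cancels in $a+b$, and since $\kappa(v)>0$, what remains is $\kappa=\chi_v-\chi_u$ for some $u$. Writing $c=-\chi_v-\chi_z$, we get $a+b+c=-\chi_u-\chi_z$. □

For the second fact, fix $F\subseteq E$ and put $\delta(\lambda):=\|d_F+\lambda\|^2-\|d_F\|^2$ for $\lambda\in\mathbb Z^V$.

**(3)** *If $\kappa(v)\rho(v)\ge0$ for all $v\in V$, then $\delta(\kappa)+\delta(\rho)\le\delta(\kappa+\rho)$.*

*Proof.* The right side exceeds the left by $2\sum_v\kappa(v)\rho(v)$. □

### 2.2 The Minsquare Problem

**Theorem 1** (Apollonio and Sebő). *If a set $F$ of $k$ edges of $G$ is not optimal, then it has an improving vector.*

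*Proof.* Call a list of signed edges *good* if

- (i) it has as many positive as negative members;
- (ii) $d_F$ plus the sum of any sublist is a degree sequence;
- (iii) the sum $\lambda$ of the whole list satisfies $\delta(\lambda)<0$.

A good list exists. Take a better set $F'$ of $k$ edges, and list the edges of $F'\setminus F$ as positive and those of $F\setminus F'$ as negative. The sublist corresponding to $P\subseteq F\triangle F'$ changes $d_F$ into $d_{F\triangle P}$, and the whole list changes it into $d_{F'}$.

Take a shortest good list. It is nonempty by (iii), so by (i) we can apply (2) to it.

If (B) holds, replace $a,b,c$ by their sum. This sum has the sign of $c$, because the coordinates of $a+b$ add up to zero. The new list has one member fewer of each sign and the same total, and each of its sublist sums was a sublist sum before. It is thus a shorter good list, a contradiction.

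Hence (A) holds. Deleting $a$ and $b$ leaves a shorter list satisfying (i) and (ii), so $\delta(\rho)\ge0$. By (3),

$$\delta(\kappa)\le\delta(\kappa+\rho)-\delta(\rho)<0 .$$

The vector $\kappa=a+b$ has coordinate sum 0 and $|\kappa|\le4$, and $d_F+\kappa$ is a degree sequence by (ii). So $\kappa$ is improving. □

**Corollary 2.** *Given $G$, the minsquare problem in $G$ and the maxfix cover problem in $L(G)$ can be solved in polynomial time.*

*Proof.* The second problem was reduced to the first in the Introduction. For the first, start with any $k$ edges. There are $O(n^4)$ integer vectors $\kappa$ with $|\kappa|\le4$. By (1) we can test each for being improving, and obtain a better subgraph when it is. If none is improving, the current subgraph is optimal by Theorem 1. The value is an integer between 0 and $4k^2$, so there are at most $4k^2$ improvements. □

## 3 Extensions and Their Limits

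### 3.1 Convex Functions, Edge Weights and Degree Bounds

Call $f:\mathbb Z\to\mathbb R\cup\{+\infty\}$ *convex* if it is finite exactly on a nonempty interval of integers, and its successive differences on that interval are nondecreasing. Given such a function $f_v$ for each $v\in V$, and weights $w:E\to\mathbb R$, put

$$\operatorname{val}(H):=w(H)+\sum_{v\in V}f_v(d_H(v)),\qquad\text{where } w(H):=\sum_{e\in H}w(e).$$

The infinite values express upper and lower bounds on the degrees. The role of (3) is taken by the following standard inequality.

**(4)** *If $f$ is convex and $x,s,t$ are integers with $st\ge0$, then $f(x+s)+f(x+t)\le f(x)+f(x+s+t)$.*

*Proof.* By reflection we may assume $s,t\ge0$. We may also assume that the right side is finite, and then all four terms are finite. Each of $f(x+s)-f(x)$ and $f(x+s+t)-f(x+t)$ is a sum of $s$ successive differences. Those in the second sum lie $t$ places further to the right. □

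When values can be large, a polynomial algorithm needs each step to gain a definite share of the remaining gap. The same proof provides this.

**Theorem 3.** *Let every $f_v$ be convex, and let $F,F'\subseteq E$ have $k$ edges each, with $\operatorname{val}(F')<\operatorname{val}(F)<\infty$. Then some $H\subseteq E$ with $k$ edges satisfies $|d_H-d_F|\le4$ and*

$$\operatorname{val}(H)-\operatorname{val}(F)\le\frac{\operatorname{val}(F')-\operatorname{val}(F)}{k}.$$

*Proof.* Denote the right side by $\gamma$, so $\gamma<0$. Each member of a list now also carries a real *price*. For a sublist $S$, let $\sigma_S$ be the sum of its vectors and $\pi_S$ the sum of its prices, and put

$$\delta(S):=\pi_S+\sum_{v\in V}\bigl(f_v(d_F(v)+\sigma_S(v))-f_v(d_F(v))\bigr).$$

Call a list $L$ *good* if

- (i) it has $q$ positive and $q$ negative members, for some $q\ge1$;
- (ii) for each sublist $S$, some $H\subseteq E$ has $d_H=d_F+\sigma_S$ and $w(H)=w(F)+\pi_S$;
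- (iii) $\delta(L)\le q\gamma$.

Form the list of $F\triangle F'$ as before, with price $w(e)$ for $e\in F'\setminus F$ and $-w(e)$ for $e\in F\setminus F'$. It is good, since $1\le q\le k$ and $\delta(L)=k\gamma\le q\gamma$. Take a shortest good list $L$ and apply (2).

If (B) holds, then $q\ge2$. Replace $a,b,c$ by their sum, priced at the sum of their prices. This preserves (ii) and $\delta(L)$, and turns $q$ into $q-1$. As $q\gamma\le(q-1)\gamma$, we get a shorter good list, a contradiction.

So (A) holds. Let $S$ consist of $a$ and $b$, and let $R$ be the rest of $L$. Summing (4) over the vertices gives

$$\delta(S)+\delta(R)\le\delta(L)\le q\gamma .$$

We also have $\delta(R)\ge(q-1)\gamma$. For $q\ge2$ this follows from the minimality of $L$, and for $q=1$ both sides are zero. Hence $\delta(S)\le\gamma$. The subgraph $H$ that (ii) provides for $S$ has $k$ edges, $|d_H-d_F|=|a+b|\le4$, and $\operatorname{val}(H)-\operatorname{val}(F)=\delta(S)$. □

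**Corollary 4.** *Suppose that $w$ is integral, and that each $f_v$ is convex and given by a table of its finite values, which are integers, on an interval $I_v\subseteq\{0,\dots,d_E(v)\}$. Then in polynomial time one can find $k$ edges minimizing $\operatorname{val}$, or decide that no $k$ edges satisfy the degree bounds.*

*Proof.* Let $M:=1+\sum_e|w(e)|+\sum_v\max_{i\in I_v}|f_v(i)|$. Redefine $f_v$ outside $I_v$ so that it grows by $2M$ with each step away from $I_v$. It remains convex and is now finite everywhere. Subgraphs that respect the bounds keep their values, which lie in $(-M,M)$. All other subgraphs have values in $(M,(4m+1)M)$. So it suffices to solve the modified problem.

Start with any set $F$ of $k$ edges. In each round, use (1) to find a lightest subgraph with degrees $d_F+\kappa$, if there is one, for every $\kappa$ with $|\kappa|\le4$ and coordinate sum 0. Replace $F$ by the best subgraph found. By Theorem 3, each round multiplies the gap to the optimum by at most $1-1/k$. The gap is an integer and starts below $(4m+2)M$, so it is zero after $\lceil k\ln((4m+2)M)\rceil$ rounds. □

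### 3.2 Parity Constraints

Section 3.2 of [1] also considers prescribing the parities of some degrees. Our argument does not cover this, and the criterion with the constant 4 is in fact false in that setting.

Let $G$ consist of two triangles sharing one vertex, together with a disjoint cycle of length six. Require all degrees to be even, and let $k=6$. The only feasible sets are the pair of triangles, of value 32, and the cycle, of value 24. Their degree sequences are at distance 24, so the first is not optimal and yet has no feasible improving vector. We make no claim about the complexity of the problem with parity constraints.

## References

1. N. Apollonio, A. Sebő, Minsquare factors and maxfix covers of graphs, in: IPCO 2004, LNCS 3064, Springer, 2004, 388–400.
2. N. Apollonio, A. Sebő, Minconvex factors of prescribed size in graphs, *SIAM J. Discrete Math.* 23 (2009), 1297–1310.
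3. A. Berger, W. Hochstättler, Minconvex graph factors of prescribed size and a simpler reduction to weighted $f$-factors, *Electron. Notes Discrete Math.* 28 (2007), 69–76.
4. G. Deza, S. Onn, Optimization over degree sequences of graphs, arXiv:1908.09278 (2019).
5. J. Edmonds, E. L. Johnson, Matching: a well-solved class of integer linear programs, in: *Combinatorial Structures and Their Applications* (Calgary, 1969), Gordon and Breach, 1970, 89–92.
6. F. Meunier, S. Onn, Quadratic degree sequence optimization and the critical roots of a graph, arXiv:2608.05827 (2026).
7. K. Murota, M-convex functions on jump systems: a general framework for minsquare graph factor problem, *SIAM J. Discrete Math.* 20 (2006), 213–226.
8. A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003, Part III.
9. W. T. Tutte, A short proof of the factor theorem for finite graphs, *Canad. J. Math.* 6 (1954), 347–352.
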